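# Broadcast to Exponentially Many Decoders without False Alarms: The Capacity of the Gaussian and Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message is sent over independent copies of a memoryless channel to $K$ decoders that cannot communicate. Rowan, Phan and Khisti gave achievability bounds for the event that at least one decoder is correct. We let decoders abstain and require in addition that none is wrong, so that the correct output can be recognized. For $K=e^{n\lambda}$ and every $\lambda>0$, we determine the capacity, with a strong converse, of the power-constrained Gaussian channel and of the binary symmetric channel (BSC). The Gaussian capacity grows as $\frac14\log\lambda$. The BSC capacity equals the rate given by their shared-codebook bound. For every binary-input discrete channel we obtain a single-letter formula over a range of $\lambda$, which includes all small $\lambda$ when the dispersion is positive. On certain ternary channels this formula fails at arbitrarily small $\lambda$. Wherever we determine the capacity, separation is optimal for lossy transmission of memoryless finite-alphabet or Gaussian sources without side information.

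## I. Introduction

In the broadcast problem of Rowan, Phan and Khisti [1], one transmission reaches $K$ isolated decoders through independent channels, and one good reconstruction suffices. By extending the Poisson matching lemma [2], they identify two gains. *Channel diversity* arises when decoders share a codebook and one of them sees unusually little noise. *Codebook diversity* arises when they search disjoint codebooks. Their bounds are achievability results, and no converse is given.

The application behind [1] is a sensor network that raises an alarm. Such a network can act on a correct output only if it can tell that output from the others, and the criterion of [1] does not ensure this. For example, $K$ decoders that always output $K$ different messages meet it over a useless channel. We therefore allow decoders to abstain and count any wrong output as a failure. A collector can then accept whichever report it receives. We ask how much the number of decoders is worth under this requirement.

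Abstention goes back to Forney [3], who studied rates below capacity. Arimoto [4] and Dueck and Körner [5] found the exponent of correct decoding above capacity, with no limit on wrong decisions. The closest work is that of Ji, Regula and Wilde [6], in which a single decoder may almost always abstain. They determine the capacity with entanglement or nonsignalling assistance, and they ask about the unassisted case and the role of the abstention probability. Their assisted capacity for a BSC with crossover probability $\delta$ is $\log((1-\delta)/\delta)$. This exceeds the ceiling $\log(2(1-\delta))$ that we find here.

The difficulty in the converse is the following. A decoder can safely speak only where the competing codewords have little total likelihood. We must therefore prove that no code, however structured, makes this likelihood smaller than a random code does. We express this as a sharp inequality for norms of the posterior under an arbitrary input distribution. We prove it for the Gaussian channel and the BSC at all orders, and for every binary-input discrete channel at orders up to one. The corresponding statement is false for some channels with three inputs, so it cannot follow from a general single-letterization argument.

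## II. Problem Setup

The encoder maps a source $W\sim P_W$ to $X=f(W)$. Given $X=x$, the outputs $Y_1,\dots,Y_K$ are iid with law $p_x$ and density $p(y|x)$. Decoder $k$ returns $g_k(Y_k)\in\mathcal Z\cup\{\perp\}$, where $\perp$ denotes abstention. An output $z\ne\perp$ is a *hit* if $d(W,z)\le D$ and a *false alarm* otherwise. The error probability is

$$P_e=\Pr[\text{there is no hit, or there is a false alarm}].$$

Any private or shared randomness can be fixed at its best value, so we consider deterministic codes. The decoders have no side information. Logarithms are natural unless stated otherwise.

For $n$ uses of a memoryless channel, written $p^n$, let $K=\lceil e^{n\lambda}\rceil$. Let $W$ be uniform on $\lceil e^{nR}\rceil$ messages, and require exact recovery. The capacity $C(\lambda)$ is the supremum of the rates $R$ at which $P_e\to0$ is possible. The *strong converse* holds if $P_e\to1$ for all codes with $R>C(\lambda)$.

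Write $\|h\|_{L^s(Q)}=(\int |h|^s dQ)^{1/s}$ for $s>0$, and $(\mu p)(y)=\int p(y|x)\,\mu(dx)$. Define

$$G_s(p)=\sup_\mu\int\left\|\frac{p(\cdot|x)}{\mu p}\right\|_{L^s(p_x)}\mu(dx),\tag{1}$$

where $\mu$ ranges over nonzero finite measures on the admissible inputs. The integral does not change when $\mu$ is rescaled. For a probability measure $\mu$, the integrand is $\exp D_{1+s}(p_x\|\mu p)$, where $D_{1+s}$ is the Rényi divergence. On a finite alphabet the integral equals $\sum_x\|\pi_\mu(x|\cdot)\|_{L^s(p_x)}$, where $\pi_\mu(x|y)$ is the posterior under the prior $\mu$.

## III. Main Results

### A. One-Shot Bounds

Let $S(M)$ be the supremum, over sets of $M$ reproduction points, of the probability that $W$ lies within distortion $D$ of the set.

**Proposition 1.**

(a) Let $s>0$ and $0<\eta\le1/2$. If a code with $K$ decoders has $1-P_e\ge S(M)+2\eta$, then

$$M\le\eta^{-3}(K/\eta)^{1/s}\,G_s(p).\tag{2}$$

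(b) Fix an input law with information density $\iota$, and a threshold $t$. Suppose that $\beta=\Pr[\iota(X;Y)>t\mid X=x]$ does not depend on $x$, and that $K\beta\ge L>0$. Then a message with $M$ values and any distribution can be sent with

$$P_e\le e^{-L}+(L+1)Me^{-t}.\tag{3}$$

The proof is in Appendix A. For $M'$ equiprobable messages, take $M=\lfloor\eta M'\rfloor$ in (2), so that $S(M)\le\eta$. This shows that

$$R>\frac\lambda s+\limsup_{n\to\infty}\frac1n\log G_s(p^n)\quad\Longrightarrow\quad P_e\to1.\tag{4}$$

Our main task is to evaluate $G_s(p^n)$. For a discrete memoryless channel (DMC), the natural candidate for the capacity is

$$C_1(\lambda)=\inf_{s>0}\left[\frac\lambda s+\log G_s(p)\right].\tag{5}$$

Appendix B proves the following by constant-composition random coding.

**Proposition 2.** For every DMC and every $\lambda>0$, $C(\lambda)\ge C_1(\lambda)$.

### B. The Gaussian Channel

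**Theorem 1.** Let $Y=X+N$ with $N\sim\mathcal N(0,I_n)$, and require $|x|^2\le nP$ for every codeword, where $P>0$. For every $\lambda>0$,

$$C(\lambda)=\max_{b,\sigma}\left[\tfrac12\log\omega+bP+1-\omega\right],\qquad \omega=\tfrac12+\sqrt{\tfrac14+P(b^2P+\sigma^2)},\tag{6}$$

where the maximum is over $b\in\mathbb R$ and $\sigma>0$ satisfying

$$\Delta(b,\sigma):=\tfrac12\left[P(b-1)^2+\sigma^2-1-\log\sigma^2\right]\le\lambda.$$

The strong converse holds. As $\lambda\to\infty$, $C(\lambda)=\frac14\log(2P\lambda)+\frac12+o(1)$.

The decoders that speak are those whose output resembles $bX+\sigma N$. The choice $b=\sigma=1$ gives Shannon's $\frac12\log(1+P)$.

### C. The Binary Symmetric Channel

Let $0<\delta<1/2$ and $\bar\delta=1-\delta$. For $0<\lambda<\log(1/\bar\delta)$, let $\gamma\in(0,\delta)$ solve $D_{\rm KL}(\mathrm{Ber}(\gamma)\|\mathrm{Ber}(\delta))=\lambda$. For larger $\lambda$, let $\gamma=0$.

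**Theorem 2.** For the BSC with crossover probability $\delta$, every $n$ and every $s>0$,

$$G_s(p^n)=\left[2\left(\delta^{1+s}+\bar\delta^{1+s}\right)^{1/s}\right]^n.\tag{7}$$

For every $\lambda>0$ the strong converse holds, and

$$C(\lambda)=\log(2\bar\delta)-\gamma\log(\bar\delta/\delta).\tag{8}$$

The shared-codebook bound of [1] for this channel is $\mathbb E[(1+M^{-1}(\delta/\bar\delta)^T(2\bar\delta)^n)^{-1}]$, where $T$ is the least of $K$ binomial noise weights. Since $T/n\to\gamma$ in probability, this bound tends to zero below the rate (8) and to one above it. Thus their baseline rate is exactly the capacity once false alarms are excluded, and disjoint codebooks cannot increase it.

The saturation observed in [1] is then shared by all codes. Letting $s\to\infty$ in (2) shows that, at any fixed $P_e<1$, the number of equiprobable messages is $O((2\bar\delta)^n)$ uniformly in $K$.

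### D. Other Discrete Channels

**Theorem 3.** For every DMC with two inputs, every $n$ and every $0<s\le1$,

$$G_s(p^n)=G_s(p)^n.$$

Hence $C(\lambda)=C_1(\lambda)$, with a strong converse, for every $\lambda>0$ at which the infimum in (5) can be restricted to $s\le1$. This includes all sufficiently small $\lambda>0$ if the information density under a capacity-achieving input has positive variance.

**Theorem 4.** Let $Y=X+N$ modulo $3$, where the three values of $N$ have distinct positive probabilities. Then there are arbitrarily small $\lambda>0$ with $C(\lambda)>C_1(\lambda)$.

Theorem 4 is proved in Appendix E. The gain comes from a slight bias in a parity check across several letters. It resembles the multi-letter gains in mismatched decoding [7].

### E. Source-Channel Separation

Consider $m$ source letters for which $S(\lceil e^{mR}\rceil)$ tends to one when $R>R(D)$ and to zero when $R<R(D)$. This is the rate-distortion theorem with its strong converse. It holds for memoryless finite-alphabet sources with bounded distortion and $D$ above the minimum distortion, and for memoryless Gaussian sources with squared error and $D>0$ [8], [9].

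**Corollary 1.** Let $m/n\to\vartheta\in(0,\infty)$, and suppose that Theorem 1, 2 or 3 determines $C(\lambda)$. If $\vartheta R(D)<C(\lambda)$, separate source and channel coding gives $P_e\to0$. If $\vartheta R(D)>C(\lambda)$, every sequence of codes has $P_e\to1$.

*Proof.* For the first claim, send the index of a source code. Proposition 1(b), which underlies all our channel codes, allows any index distribution.

For the second claim, the proofs of the theorems supply $s>0$ and $R<R(D)$ such that $\vartheta R$ exceeds the threshold in (4). Apply (2) with $M=\lceil e^{mR}\rceil$ and an arbitrary fixed $\eta$. ∎

## IV. Three Inequalities

Each lemma below is the main step for one of Theorems 1–3. Write $\varphi_v$ for the density of $\mathcal N(0,vI_n)$.

**Lemma 1.** Let $s>0$ and $\tau>1$, and put

$$a=\frac{1+s}{\tau+s},\qquad v=\frac1{\tau(\tau+s)},\qquad P_0=\frac{(\tau+s)(\tau+s+1)}{\tau(\tau-1)(\tau+2s+1)}.$$

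Every nonzero finite measure $\nu$ on $\mathbb R^n$ satisfies

$$\int\varphi_{P_0}(x)\left\|\frac1{\nu*\varphi_{1/\tau}}\right\|_{L^s(\mathcal N(ax,vI))}\nu(dx)\le1.\tag{9}$$

Lebesgue measure gives equality in (9), so the lemma says that no finite measure improves on a perfectly flat one. The proof, in Appendix C, combines the Cauchy–Schwarz inequality with Talagrand's transportation inequality.

For the next lemma, use the alphabet $\{\pm1\}$. The BSC *with correlation* $\rho$ has transition probabilities $(1+\rho xy)/2$.

**Lemma 2.** Let $\theta,s>0$. Let $p$, $V$ and $U$ be the BSCs with correlations

$$\rho=\tanh\theta,\qquad\rho_V=\tanh((1+s)\theta),\qquad\rho_U=\sqrt{\rho\rho_V}.$$

Put $r=\max\{1,s\}$. For every nonzero measure $\mu$ on $\{\pm1\}$ and both values of $x$,

$$\left\|1/(\mu p)\right\|_{L^r(V_x)}\le\mathbb E_{U_x}\left[1/(\mu U)\right].\tag{10}$$

The proof is in Appendix D. The last lemma is a case of the maximum diversity theorem of Leinster and Meckes [10]. We give a direct proof in the style of Lovász's bound [11].

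**Lemma 3.** Let $Q$ be a positive probability vector. Let $T$ be a Markov operator that is self-adjoint and positive semidefinite on $L^2(Q)$. Then $\mathbb E_Q[g/Tg]\le1$ for every $g>0$.

*Proof.* Put $h=g/Tg$ and $k(y,y')=Q(y)T(y,y')$. The kernel $k$ is symmetric and nonnegative. Apply Cauchy–Schwarz to the form $\langle\cdot,T\cdot\rangle$, and then the arithmetic-geometric mean inequality:

$$(\mathbb E_Qh)^2=\langle h,T1\rangle^2\le\langle h,Th\rangle=\sum_{y,y'}\frac{k(y,y')g(y)g(y')}{Tg(y)\,Tg(y')}\le\sum_{y,y'}\frac{k(y,y')g(y)g(y')}{(Tg(y))^2}=\mathbb E_Qh.\quad∎$$

## V. Proof of Theorem 1

For $\tau>0$, define

$$r(b,\sigma,\tau)=\tfrac12\left[1+\log(\tau P)-\tau P+2bP-\frac{b^2P+\sigma^2}\tau\right].$$

This function is concave in $\tau$ and is maximized at $\tau=\omega/P$. Its value there is the bracket in (6). We must therefore show that $C(\lambda)$ is the maximum of $r$ subject to $\Delta(b,\sigma)\le\lambda$.

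*Achievability.* Let $X$ be uniform on the sphere $|x|^2=nP$, and let $\bar X$ be an independent copy. Then

$$\iota(x;y)=\langle x,y\rangle-\log\mathbb Ee^{\langle\bar X,y\rangle}.$$

By rotational symmetry, $\beta$ in Proposition 1(b) does not depend on $x$.

Spherical averages of $e^{\langle\cdot,y\rangle}$ increase with the radius. The shell $nP\le|x|^2\le nP+1$ has volume $(2\pi eP)^{n/2}e^{O(\log n)}$. Restricting a Gaussian integral to this shell gives

$$(2\pi/\tau)^{n/2}e^{|y|^2/(2\tau)}=\int e^{\langle x,y\rangle-\tau|x|^2/2}dx\ge(2\pi eP)^{n/2}e^{-\tau nP/2-O(\log n)}\,\mathbb Ee^{\langle\bar X,y\rangle}.$$

Therefore

$$\iota(x;y)\ge\langle x,y\rangle-\frac{|y|^2}{2\tau}-\frac{\tau nP}2+\frac n2\log(e\tau P)-O(\log n).$$

Under the law $Y=bx+\sigma N$, the right side divided by $n$ converges in probability to $r(b,\sigma,\tau)$. The normalized log-likelihood ratio of this law to $p_x$ converges to $\Delta(b,\sigma)$.

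Suppose that $R<r'<r(b,\sigma,\tau)$ and $\Delta(b,\sigma)<\lambda'<\lambda$. With $t=nr'$, a change of measure gives $\beta\ge\frac12e^{-n\lambda'}$ for large $n$. Thus (3) applies with $L=n$, and $P_e\to0$. Continuity extends the conclusion to $\Delta(b,\sigma)\le\lambda$.

*Converse.* Fix $s>0$. The quantity $P_0$ in Lemma 1 decreases strictly from $\infty$ to $0$ as $\tau$ runs through $(1,\infty)$. Choose the unique $\tau=\tau(s)$ for which $P_0=P$.

Given $\mu$ on the ball $|x|^2\le nP$, set $\nu(dx)=e^{(\tau-1)|x|^2/2}\mu(dx)$. Completing the square gives

$$\frac{p(y|x)}{(\mu p)(y)}\,\mu(dx)=\frac{\varphi_{1/\tau}(x-y/\tau)}{(\nu*\varphi_{1/\tau})(y/\tau)}\,\nu(dx).$$

Under $p_x$, we have $Y/\tau\sim\mathcal N(x/\tau,\tau^{-2}I)$. Tilting this law by $\varphi_{1/\tau}(x-\cdot)^s$ produces $\mathcal N(ax,vI)$. The integral in (1) is therefore

$$\int A(x)\left\|\frac1{\nu*\varphi_{1/\tau}}\right\|_{L^s(\mathcal N(ax,vI))}\nu(dx),$$

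where

$$A(x)=\|\varphi_{1/\tau}(x-Y/\tau)\|_{L^s(p_x)}=\left(\frac\tau{2\pi}\right)^{n/2}\left(1+\frac s\tau\right)^{-n/(2s)}\exp\left(-\frac{(\tau-1)^2|x|^2}{2(\tau+s)}\right).$$

By Lemma 1, the integral is at most the supremum of $A/\varphi_P$ on the ball. This ratio increases with $|x|$, because

$$\frac{P(\tau-1)^2}{\tau+s}=\frac{(\tau-1)(\tau+s+1)}{\tau(\tau+2s+1)}<1.$$

Evaluating it at $|x|^2=nP$, we obtain

$$\frac1n\log G_s(p^n)\le\tfrac12\left[1+\log(\tau P)-\frac1s\log\left(1+\frac s\tau\right)-\frac{P(\tau-1)^2}{\tau+s}\right].\tag{11}$$

Now put $b=\tau(1+s)/(\tau+s)$ and $\sigma^2=\tau/(\tau+s)$. Substitution gives

$$2r(b,\sigma,\tau)=1+\log(\tau P)-\frac{P\tau(\tau-1)^2}{(\tau+s)^2}-\frac1{\tau+s},$$

$$\frac{2\Delta(b,\sigma)}s=\frac{Ps(\tau-1)^2}{(\tau+s)^2}-\frac1{\tau+s}+\frac1s\log\left(1+\frac s\tau\right).$$

The right side of (11) is thus $r-\Delta/s$.

These parameters depend continuously on $s$. As $s\to0$, we have $\tau\to1+1/P$ and $\Delta\to0$. As $s\to\infty$, the inequality $P\tau(\tau-1)\le\tau+s$ gives $\tau=O(\sqrt s)$, so $\sigma\to0$ and $\Delta\to\infty$. Hence some $s$ has $\Delta=\lambda$. For that $s$, (4) shows that $P_e\to1$ at every rate above $r(b,\sigma,\tau)$. This value is at most (6), which proves the strong converse.

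*Growth in $\lambda$.* Every feasible pair has $|b|\le1+\sqrt{2\lambda/P}$ and $\omega\ge\frac12+|b|P$. Since $\frac12\log\omega-\omega$ decreases on $[\frac12,\infty)$, the bracket in (6) is at most $\frac12\log(\frac12+|b|P)+\frac12$. Taking $b=1+\sqrt{2\lambda/P}$ and $\sigma=1$ attains the resulting bound up to $o(1)$. ∎

## VI. Proof of Theorem 2

Take $\rho=1-2\delta$ in Lemma 2, so that $V\propto p^{1+s}$. For a measure $\mu$ on $\{\pm1\}^n$,

$$\left\|\frac{p^n(\cdot|x)}{\mu p^n}\right\|_{L^s(p^n_x)}=\left(\delta^{1+s}+\bar\delta^{1+s}\right)^{n/s}\left\|\frac1{\mu p^n}\right\|_{L^s(V^n_x)}.\tag{12}$$

We replace $p$ by $U$ one coordinate at a time, as in tensorization proofs for channel comparisons [12]. Let $H_j=U^j\otimes p^{n-j}$, and define

$$N_j(x)=\mathbb E\left\|1/(\mu H_j)\right\|_r.$$

Here the expectation is over $y_1,\dots,y_j$ drawn from $U(\cdot|x_i)$. The norm is over $y_{j+1},\dots,y_n$ drawn from $V(\cdot|x_i)$.

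Fix every output except $y_j$. There is a measure $\mu'$ on $\{\pm1\}$ for which $\mu H_{j-1}=(\mu'p)(y_j)$ and $\mu H_j=(\mu'U)(y_j)$. Apply (10) in coordinate $j$. Then move the expectation over $y_j$ outside the remaining norm by Minkowski's inequality, which is valid because $r\ge1$. This proves $N_{j-1}\le N_j$.

Since $s\le r$, the last norm in (12) is at most $N_0(x)\le N_n(x)$. Moreover,

$$\sum_x\mu(x)N_n(x)=\sum_y\frac{\sum_x\mu(x)U^n(y|x)}{(\mu U^n)(y)}=2^n.$$

This gives the upper bound in (7). The uniform measure attains it.

If $\gamma>0$, choose $s$ so that $V$ has crossover probability $\gamma$. Then $\lambda/s+\log G_s(p)$ equals (8). If $\gamma=0$, the same expression tends to (8) as $s\to\infty$. The strong converse follows from (4).

For achievability, use the construction of Appendix B with uniform $P_X$ and $\mu$, and with a BSC of crossover probability $\gamma'\downarrow\gamma$ as the test channel. Its divergence from $p$ is below $\lambda$, and its rate tends to (8). ∎

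## VII. Proof of Theorem 3

Product priors give $G_s(p^n)\ge G_s(p)^n$. For the reverse inequality, assume first that all transition probabilities are positive and that $p_0\ne p_1$. The case $p_0=p_1$ is trivial. Outputs with equal likelihood ratios can be merged without changing any $G_s(p^n)$. Label the remaining outputs $1,\dots,J$ in increasing order of $p(y|1)/p(y|0)$.

*The optimal one-letter prior.* The expression in (1) equals one at the two point masses and exceeds one elsewhere. It therefore has an interior maximizer $\mu_*$. Write $\pi$ for the posterior under $\mu_*$, write $G=G_s(p)$, and define

$$a_x=\|\pi(x|\cdot)\|_{L^s(p_x)},\qquad P_X(x)=\frac{a_x}G,\qquad V(y|x)=\frac{p(y|x)\pi(x|y)^s}{a_x^s}.$$

Let $Q$ and $\xi(x|y)$ be the output law and the posterior under $P_XV$. Abbreviate $\pi_y=\pi(1|y)$ and $\xi_y=\xi(1|y)$.

The derivative of $\log\pi(x|y)$ with respect to the prior log-odds is $\mathbf 1\{x=1\}-\pi_y$. Stationarity of $\mu_*$ therefore gives

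$$\sum_yQ(y)\pi_y=P_X(1)=\sum_yQ(y)\xi_y.\tag{13}$$

*A Markov operator that takes $\xi$ to $\pi$.* By construction, $\xi_y/(1-\xi_y)$ is a constant multiple of $(\pi_y/(1-\pi_y))^{1+s}$. The sign of $\xi_y-\pi_y$ is thus nondecreasing in $y$. Together with (13), this shows that

$$t_j:=\sum_{y>j}Q(y)(\xi_y-\pi_y)\ge0,\qquad t_0=t_J=0.$$

Give the edge between $j$ and $j+1$ the weight $c_j=t_j/(\pi_{j+1}-\pi_j)$, and put $c_0=c_J=0$. Define

$$(\mathcal Lh)(y)=\frac{c_y\,(h(y)-h(y+1))+c_{y-1}\,(h(y)-h(y-1))}{Q(y)}.$$

This weighted path Laplacian is self-adjoint and positive semidefinite on $L^2(Q)$. Applied to $y\mapsto\pi_y$, it gives

$$\frac{t_{y-1}-t_y}{Q(y)}=\xi_y-\pi_y.$$

Consequently

$$T=(I+\mathcal L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathcal L}\,dt$$

is a self-adjoint, positive definite Markov operator. It satisfies $T\xi(x|\cdot)=\pi(x|\cdot)$ for $x=1$, and also for $x=0$ because $T1=1$.

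*Arbitrary $n$-letter priors.* Write the prior as $\mu(x)=\nu(x)\mu_*^n(x)$, and set $g(y)=\sum_x\nu(x)\xi^n(x|y)$. Then

$$\pi_\mu(x|y)=\frac{\nu(x)\pi^n(x|y)}{(T^{\otimes n}g)(y)}.$$

Since $s\le1$, the $L^s$ norm is at most the $L^1$ norm, and so

$$\begin{aligned}\sum_x\|\pi_\mu(x|\cdot)\|_{L^s(p^n_x)}&=G^n\sum_x\nu(x)P_X^n(x)\left\|\frac1{T^{\otimes n}g}\right\|_{L^s(V_x^n)}\\&\le G^n\,\mathbb E_{Q^n}\left[\frac g{T^{\otimes n}g}\right]\le G^n.\end{aligned}$$

The last step is Lemma 3.

*Zero transition probabilities.* Follow $p$ by a strictly positive channel that tends to the identity. By data processing for Rényi divergence, this does not increase $G_s(p)$. For fixed $\mu$, the $n$-letter expression in (1) is continuous in the channel. The inequality therefore passes to the limit.

*Capacity.* The capacity statement now follows from (4) and Proposition 2. Since $G_s$ is nondecreasing in $s$, the infimum in (5) can be restricted to $s\le1$ whenever $C_1(\lambda)<\log G_1(p)$.

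Let $C$ be the Shannon capacity. If $\iota$ has positive variance under a capacity-achieving input, then $\log G_1(p)\ge\log\mathbb Ee^\iota>C$. On the other hand, (14) in Appendix B gives

$$\log G_s(p)\le\max_{P_X,V}\left[I(P_X,V)-\tfrac1sD_{\rm KL}(V\|p\,|P_X)\right].$$

By compactness, the right side tends to $C$ as $s\to0$. Thus $C_1(\lambda)<\log G_1(p)$ for all small $\lambda$. ∎

## VIII. Numerical Example

We use bits in this section, so that $K\approx2^{n\lambda}$. Take the BSC with $\delta=0.05$, as in [1].

The hybrid scheme of [1] permits false alarms. With groups of $2^{n\lambda'}$ decoders, its bound yields the rate $C(\lambda')+\lambda-\lambda'$. The table compares the best such rate with (8).

| $\lambda$ | $\to0$ | 0.058 | 0.074 | 0.250 |
|---|---|---|---|---|
| Capacity without false alarms | 0.714 | 0.914 | 0.926 | 0.926 |
| Hybrid bound of [1] | 0.714 | 0.914 | 0.930 | 1.106 |

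The two agree until the slope of $C(\lambda)$ falls to one, at $\lambda\approx0.058$. Beyond this point the hybrid scheme splits its codebook. Theorem 2 shows that the additional rate is unattainable without false alarms.

For the Gaussian channel with $P=1$, the choice $s=1$ gives $\tau\approx2.177$ and $\lambda\approx0.145$. The capacity there is about $0.840$, compared with the Shannon capacity of $0.5$.

## IX. Conclusion

We determined the capacity of broadcast without false alarms on the Gaussian channel and the BSC for every exponential growth rate of the number of decoders. We also determined it on all binary-input DMCs in the range of Theorem 3. In each case it is attained by active decoders that share one codebook and one decoding rule.

We have not treated side information, and our converses do not apply to the weaker criterion of [1]. General binary-input channels also remain open for $s>1$. The proof of Theorem 3 uses only stationarity of the prior, which cannot suffice there. On the binary erasure channel with $s>1$, the uniform prior is stationary but minimizes the one-letter expression in (1).

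## Appendix A: Proof of Proposition 1

*(a)* Assume that $G_s(p)<\infty$. Repeatedly select a reproduction point that covers more than $1/M$ of the probability not yet covered. This stops after fewer than $M$ steps. The covered set $\mathcal A$ has probability at most $S(M)$, and any single point covers probability at most $1/M$ outside $\mathcal A$.

Let $c(w)$ and $\bar c(w)$ be the expected numbers of hits and false alarms given $W=w$. By conditional independence, the success probability given $w$ is at most $\min\{c(w),e^{-\bar c(w)}\}$.

Let $\mathcal G$ be the set of $w\notin\mathcal A$ whose success probability is at least $\eta$. The hypothesis gives $P_W(\mathcal G)\ge\eta$. On $\mathcal G$,

$$c\ge\eta,\qquad\frac{c+\bar c}c\le1+\frac1\eta\log\frac1\eta\le\eta^{-2}.$$

Put $\nu(dw)=\mathbf 1_{\mathcal G}(w)P_W(dw)/c(w)$. Let $\mu$ be its image under $f$, and let $q=\mu p$. Let $N(w,y)\le K$ count the decoders that would produce a hit for $w$ on observing $y$. Set $B(w)=\int q(y)N(w,y)\,dy$.

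Each output covers at most $1/M$ of the probability in $\mathcal G$. Therefore

$$\int_{\mathcal G}B\,dP_W\le\frac1M\sum_k\int q(y)\mathbf 1\{g_k(y)\ne\perp\}\,dy=\frac1M\int(c+\bar c)\,d\nu\le\frac{P_W(\mathcal G)}{M\eta^2}.$$

For $w\in\mathcal G$ and $x=f(w)$, let $Q_w$ have density $p(y|x)N(w,y)/c(w)$. This is a probability measure, and $Q_w\le(K/\eta)\,p_x$. Jensen's inequality gives

$$\left\|\frac{p(\cdot|x)}q\right\|_{L^s(p_x)}\ge\frac{(\eta/K)^{1/s}}{\mathbb E_{Q_w}[q(Y)/p(Y|x)]}\ge\left(\frac\eta K\right)^{1/s}\frac{c(w)}{B(w)}.$$

Integrate against $\nu$ and apply Cauchy–Schwarz:

$$G_s(p)\ge\left(\frac\eta K\right)^{1/s}\int_{\mathcal G}\frac{dP_W}B\ge\left(\frac\eta K\right)^{1/s}\frac{P_W(\mathcal G)^2}{\int_{\mathcal G}B\,dP_W}\ge\left(\frac\eta K\right)^{1/s}M\eta^3.$$

*(b)* We use Shannon's threshold decoder [13] with $M$ iid codewords. Activate $K'=\lceil L/\beta\rceil\le K$ decoders, and let the others abstain. An active decoder speaks only if exactly one codeword has information density above $t$.

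The probability that the transmitted codeword exceeds the threshold at no active decoder is $(1-\beta)^{K'}\le e^{-L}$. An independent codeword exceeds it at a given decoder with probability

$$\mathbb E\left[e^{-\iota(X;Y)}\mathbf 1\{\iota(X;Y)>t\}\right]\le e^{-t}\beta.$$

A union bound, together with $K'\beta\le L+1$, gives (3) on average over codebooks. This average is the same for every message. ∎

## Appendix B: Proof of Proposition 2

Take distributions $P_X\ll\mu$ and a test channel $V$ with $V_x\ll p_x$. Associate with them the pair

$$\Delta=D_{\rm KL}(V\|p\,|P_X),\qquad r=H(P_X)+\mathbb E_{P_XV}\log\pi_\mu(X|Y).$$

Note that $r\le I(P_X,V)$. Applying the Gibbs variational formula first to $V$ and then to $P_X$ gives

$$\log G_s(p)=\sup_{P_X,V,\mu}\,(r-\Delta/s).\tag{14}$$

Let the input be uniform on a type class $\mathcal T$ whose type tends to $P_X$ and has the same support. By permutation symmetry, $\beta$ does not depend on the input. Since $\mu^n$ is constant on $\mathcal T$,

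$$\iota(x;y)=\log\frac{|\mathcal T|\,p^n(y|x)}{\sum_{x'\in\mathcal T}p^n(y|x')}\ge\log|\mathcal T|+\sum_i\log\pi_\mu(x_i|y_i).$$

Under $V^n_x$, the right side divided by $n$ converges in probability to $r$. The normalized log-likelihood ratio of $V^n_x$ to $p^n_x$ converges to $\Delta$. The change of measure in Section V now gives $C(\lambda)\ge r$ whenever $\Delta<\lambda$. Concatenating independent type classes extends this to convex combinations of pairs $(\Delta,r)$.

Let $\psi(\lambda)$ be the supremum of $r$ over such combinations with $\Delta\le\lambda$. The function $\psi$ is finite, concave and nondecreasing on $[0,\infty)$. It is therefore continuous for $\lambda>0$, and $C(\lambda)\ge\psi(\lambda)$ there.

Take a supporting line of $\psi$ at $\lambda$. If its slope is $1/s>0$, then (14) gives $\lambda/s+\log G_s(p)\le\psi(\lambda)$. If its slope is zero, then $\log G_s(p)\le\psi(\lambda)$ for all $s$, and we let $s\to\infty$. In both cases $C_1(\lambda)\le\psi(\lambda)$. ∎

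## Appendix C: Proof of Lemma 1

We use the dual form [15] of Talagrand's inequality [14]. Let $\Gamma$ be Gaussian with covariance $vI$. Let $F_1,F_2$ be measurable, with $F_2$ integrable and bounded below. Then

$$F_1(y)\le F_2(y')+\frac{|y-y'|^2}{2v}\ \text{ for all }y,y'\quad\Longrightarrow\quad\log\int e^{F_1}d\Gamma\le\int F_2\,d\Gamma.\tag{15}$$

Put $\kappa=sv/(1+a)$ and $u=1/\tau-\kappa$. Direct substitution gives

$$0<a<1,\qquad au=v+\kappa,\qquad u=(1-a)P_0.$$

Let $H=\nu*\varphi_u$, so that $\nu*\varphi_{1/\tau}=H*\varphi_\kappa$. The function $H$ is bounded above. It is also bounded below by $c\exp(-(|z|+c')^2/(2u))$ for some $c,c'>0$. Since $v+\kappa<u$, all the integrals below are finite.

For any $y$ and $y'$, Cauchy–Schwarz gives

$$e^{-|y-y'|^2/(4\kappa)}=\left(\int\sqrt{\varphi_\kappa(z-y)\varphi_\kappa(z-y')}\,dz\right)^2\le(H*\varphi_\kappa)(y)\,\big((1/H)*\varphi_\kappa\big)(y').$$

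As $a<1$, we have $s/(4\kappa)\le1/(2v)$. Thus the hypothesis of (15) holds for

$$F_1=-s\log(H*\varphi_\kappa),\qquad F_2=s\log\big((1/H)*\varphi_\kappa\big).$$

Apply (15) with $\Gamma=\mathcal N(ax,vI)$, followed by Jensen's inequality:

$$\left\|\frac1{\nu*\varphi_{1/\tau}}\right\|_{L^s(\Gamma)}\le\int\big((1/H)*\varphi_\kappa\big)\,d\Gamma=\int\frac{\varphi_{au}(z-ax)}{H(z)}\,dz.$$

Because $u=(1-a)P_0$, Bayes' rule for Gaussian densities reads

$$\varphi_{P_0}(x)\,\varphi_{au}(z-ax)=\varphi_{aP_0}(z)\,\varphi_u(z-x).$$

The left side of (9) is therefore at most

$$\int\frac{\varphi_{aP_0}(z)}{H(z)}\int\varphi_u(z-x)\,\nu(dx)\,dz=\int\varphi_{aP_0}(z)\,dz=1.\quad∎$$

## Appendix D: Proof of Lemma 2

By symmetry take $x=1$. By homogeneity assume that $(\mu p)(y)=1+\rho zy$ and $(\mu U)(y)=1+\rho_Uzy$, where $|z|\le1$. The two sides of (10) are

$$\frac{\|1-\rho zY\|_{L^r(V_1)}}{1-\rho^2z^2}\qquad\text{and}\qquad\frac{1-\rho\rho_Vz}{1-\rho\rho_Vz^2}.$$

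Since $\|1-\rho zY\|_{L^1(V_1)}=1-\rho\rho_Vz$, we must prove that

$$\frac{\|1-\rho zY\|_{L^r(V_1)}}{\|1-\rho zY\|_{L^1(V_1)}}\le\frac{1-\rho^2z^2}{1-\rho\rho_Vz^2}.\tag{16}$$

For $r=1$, this follows from $\rho_V\ge\rho$.

Now let $r=s>1$. Write $\rho z=\tanh\phi$, so that $|\phi|\le\theta$, and put $\Theta=(1+s)\theta$ and $k=\rho_V/\rho-1$. The logarithm of the right side of (16) is

$$-\log(1-k\sinh^2\phi)\ge k\phi^2.$$

The logarithm of the left side is

$$\frac1s\log\frac{\cosh(\Theta-s\phi)}{\cosh\Theta}-\log\frac{\cosh(\Theta-\phi)}{\cosh\Theta}=\int_0^\phi\big[\tanh(\Theta-t)-\tanh(\Theta-st)\big]dt.$$

For $0\le t\le\theta$, set $h(t)=\tanh\Theta-\tanh(\Theta-st)$. If $\phi\ge0$, the integrand is at most $h(t)$. If $\phi<0$, the integral equals

$$\int_0^{|\phi|}\big[\tanh(\Theta+st)-\tanh(\Theta+t)\big]dt.$$

This integrand is at most $\tanh(\Theta+st)-\tanh\Theta$, which is at most $h(t)$ by concavity of $\tanh$ on $[0,\infty)$.

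The function $h$ is convex, with $h(0)=0$ and $h(\theta)=\rho_V-\rho$. As $\theta\ge\rho$, it follows that $h(t)\le kt$. In both cases the integral is at most $k\phi^2/2$, which proves (16). ∎

## Appendix E: Proof of Theorem 4

Let $p_j=\Pr[N=j]$, and let $V$ be the additive channel with noise probabilities $V_j\propto p_j^{1+s}$. Put

$$\zeta=e^{2\pi i/3},\qquad\hat p=\sum_jp_j\zeta^j,\qquad\hat V=\sum_jV_j\zeta^j,\qquad\chi=\hat V\,\overline{\hat p}.$$

The assumptions give $0<|\hat p|<1$. Write $F_s^{(\ell)}(\mu)$ for the integral in (1) over $\ell$ letters, and $u$ for the uniform law.

*A second-order expansion.* Consider the prior

$$\mu(x)=3^{-\ell}\left[1+\epsilon\,\mathrm{Re}\left(e^{i\alpha}\zeta^{x_1+\dots+x_\ell}\right)\right].$$

Its output law has density $1+h$ with respect to $u$, where

$$h(y)=\epsilon\,\mathrm{Re}\left(e^{i\alpha}\,\overline{\hat p}^{\,\ell}\zeta^{y_1+\dots+y_\ell}\right).$$

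Taylor expansion gives

$$\left\|\frac1{1+h}\right\|_{L^s(V_x^\ell)}=1-\mathbb Eh+\frac{1+s}2\mathbb Eh^2+\frac{1-s}2(\mathbb Eh)^2+O(\epsilon^3),$$

with expectations under $V_x^\ell$. Averaging against $\mu$, we obtain

$$\frac{F_s^{(\ell)}(\mu)}{F_s^{(1)}(u)^\ell}=1+\frac{\epsilon^2}2\left[-\mathrm{Re}\,\chi^\ell+\frac{1+s}2|\hat p|^{2\ell}+\frac{1-s}2|\chi|^{2\ell}\right]+O(\epsilon^3).\tag{17}$$

*One letter.* We claim that $G_s(p)=F_s^{(1)}(u)$ for small $s$. Since $p$ is positive, $F_s^{(1)}(\mu)$ extends smoothly to $s=0$ on the closed simplex. At $s=0$ its logarithm is the quantity in Blahut's lower bound on capacity [16]:

$$\log F_0^{(1)}(\mu)=\max_{P_X}\left[I(P_X,p)+D_{\rm KL}(P_Xp\|\mu p)-D_{\rm KL}(P_X\|\mu)\right].$$

Data processing through a positive channel is strict unless $P_X=\mu$. The matrix $p$ is invertible, so $u$ is its only capacity-achieving input. Hence $u$ is the unique maximizer of $F_0^{(1)}$.

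For $\ell=1$, the perturbations above cover all directions in the simplex. By (17), $u$ is a critical point for every $s$. At $s=0$ the bracket equals $-\frac12|\hat p|^2(1-|\hat p|^2)<0$, so the Hessian is negative definite. By smoothness and compactness, $u$ remains the global maximizer for small $s$.

*Several letters.* Fix such an $s\in(0,1)$. We have

$$\mathrm{Im}\,\chi=\frac{\sqrt3}2\sum_{j\in\mathbb Z_3}(p_jV_{j+1}-p_{j+1}V_j).$$

This is proportional to the signed area of the triangle with vertices $(p_j,V_j)$. These are three distinct points on a strictly convex curve, so $\chi$ is not real. Some $\ell$ therefore has $\mathrm{Re}\,\chi^\ell\le0$. For that $\ell$ the bracket in (17) is positive, and $G_s(p^\ell)>G_s(p)^\ell$.

By (14), the channel $p^\ell$ has a pair $(\Delta,r)$ with $r-\Delta/s>\ell\log G_s(p)$. Apply Appendix B to blocks of $\ell$ letters. For $\lambda$ slightly above $\Delta/\ell$, it gives

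$$C(\lambda)\ge\frac r\ell>\frac\lambda s+\log G_s(p)\ge C_1(\lambda).$$

Finally, $r/\ell\le\log3$ and $G_s(p)\ge1$, so $\lambda<s\log3$. Since $s$ can be taken arbitrarily small, so can $\lambda$. ∎
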